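\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\MY}{\mathcal{Y}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{When Is Self-Selection as Informative as the Confounder?\\ Exact Conditions for\\ Distributional Treatment Effect Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Adding an observational study to an experiment can tighten the bounds on a distributional treatment effect parameter $\E[\psi(Y_1,Y_0)]$. The bounds can never become tighter than those obtained by observing the confounder that drives self-selection. We determine for which $\psi$ this limit can be reached in every population with compactly supported outcomes, when arbitrarily many studies of that population are combined and nothing is assumed about how their selection rules are related. For continuous $\psi$, binary self-selection reaches the limit if and only if $\psi$ satisfies a condition on the six ways of matching three treated outcomes with three untreated outcomes. We then allow choices from larger menus and prove a dichotomy. If $\psi=f(y_1-y_0)$ with $f$ continuous on $\Real$, two options suffice when $f$ is convex or concave, and otherwise no finite number does. For real-analytic $\psi$ on connected open sets, with outcomes of any dimension, the same dichotomy holds, and the dividing line is supermodularity in scalar indices. For the fraction who benefit, an ordinal outcome with $n$ levels requires exactly $n$ options.
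\end{abstract}

\section{Introduction}

An experiment reveals the distribution of each potential outcome, but not their joint distribution. Distributional treatment effect (DTE) parameters, such as the variance of $Y_1-Y_0$ or the fraction $\BP(Y_1>Y_0)$ who benefit, are therefore only bounded. Sakaguchi (2025) shows that an observational study of the same population can narrow the bounds. Together, the two sources reveal the distribution of each potential outcome among those who choose treatment and among those who do not. The self-selection type then acts as a binary covariate.

This covariate is informative because it reflects something the analyst does not see, such as a patient's history or a worker's knowledge of her own skills. We denote this information by $W$ and call it the confounder. One study shows one binary summary of $W$. Another study, with different prices or incentives, shows another. No number of studies can be more informative than a measurement of $W$ itself.

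This paper asks when the two are equally informative. We address three questions.
(i)~For which parameters can an experiment, combined with enough observational studies, deliver the bounds that observing $W$ would deliver?
(ii)~When a binary choice falls short, does a menu with finitely many options close the gap?
(iii)~Which studies should be run?

A positive answer to (i) is not automatic. Each person appears in only one study, so choices cannot be linked across studies to rebuild $W$. The analyst also does not know the selection rules and imposes no relation among them.

Our first theorem answers (i) for every continuous $\psi$, where the parameter is $\E[\psi(Y_1,Y_0)]$. Take three values of $Y_1$ and three values of $Y_0$, and score each of the six one-to-one matchings by summing $\psi$. The \emph{three-point condition} requires the best and the worst matching to share a pair whenever both are unique. Binary self-selection reaches the limit in every compactly supported population if and only if this condition holds. The confounder may have any dimension.

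Our second theorem answers (ii) for two broad classes, in which larger menus turn out never to close a gap left by binary choice. For $\E[f(Y_1-Y_0)]$ with $f$ continuous on $\Real$, two options suffice if $f$ is convex or concave, and no finite number suffices otherwise. Thus self-selection can replace the confounder for the variance of the treatment effect and for the expected loss from treatment, but not for the third moment. For real-analytic $\psi$ on connected open sets, two options suffice if $\psi$ is supermodular in scalar indices of the outcomes, and again no finite number suffices otherwise. Supermodularity is usually assumed because it gives closed-form bounds. In these classes it marks exactly where self-selection can stand in for the confounder.

We also show that $\BP(Y_1>Y_0)$ needs exactly $n$ options when the outcome has $n$ ordered levels. For this parameter every finite menu size leaves a strict gap even in a normal location model. For (iii), the studies that reach the limit are those in which people choose the treatment more likely to meet a stated target.

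\subsection*{Related Literature}

The paper draws on two strands of literature: (i) bounds on DTE parameters from auxiliary information, and (ii) split decompositions.

In the first strand, Tian and Pearl (2000) combine experimental and observational data for binary outcomes. Sakaguchi (2025), our starting point, treats continuous outcomes and determines, for two classes of $\psi$, when one observational study improves on the experiment. Fan, Guerre, and Zhu (2017) and Ji, Lei, and Spector (2023) study sharp bounds given an observed covariate, which are our benchmark. With several studies, the study label is an instrument without monotonicity. The identified set for given data in such models is characterized by Beresteanu, Molchanov, and Molinari (2012) and, through inequalities on product sets, by Song, Guo, Chan, and Richardson (2024). Chassang, Padr\'o i Miquel, and Snowberg (2012) and Chavez (2026) design experiments around participants' choices. Our question is also close in spirit to Blackwell's (1953) comparison of experiments by decision problems with $k$ actions.

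That binary choice suffices for supermodular $\psi$ follows quickly from the product-set inequalities and the representation of Cambanis, Simons, and Stout (1976). Our contributions are the exact condition, its necessity, and the dichotomy for larger menus.

In the second strand, Bandelt and Dress (1992) decompose a finite metric into splits and a remainder, and give a five-point criterion for the remainder to vanish. Hirai (2006) and Herrmann and Joswig (2008) extend the decomposition to general point configurations and polytopes. The index in Lemma~\ref{lem:split}, and the method of adding one point at a time in its proof, are adapted from Bandelt and Dress. We are not aware of an earlier statement of the three-point criterion for matrices.

\subsection*{Structure of the Paper}

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:binary} treats binary self-selection and Section~\ref{sec:menus} treats larger menus. Section~\ref{sec:design} gives a design and a numerical illustration, and Section~\ref{sec:conclusion} concludes. The proofs are in the Supplemental Appendix.

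\section{Setup}\label{sec:setup}

\subsection{Combining an Experiment with Many Observational Studies}

The potential outcomes $Y_1$ and $Y_0$ take values in Borel subsets $\MY_1$ and $\MY_0$ of Euclidean spaces. They may be discrete. A \emph{population} is a joint law of $(Y_1,Y_0,W)$, where $W$ takes values in a standard Borel space. It is \emph{compactly supported} if each $Y_d$ lies almost surely in a compact subset of $\MY_d$. We write $\mu_d(\cdot\mid W)$ for the conditional law of $Y_d$. Observed covariates are suppressed.

A \emph{$k$-option type} is a variable $S$ with at most $k$ values such that
\[
S\indep (Y_1,Y_0)\mid W .
\]
This expresses the meaning of $W$: it contains all the outcome-relevant information available to whoever makes the choice.

In an observational study, the treatment received is a $2$-option type $S\in\{0,1\}$. As in Sakaguchi (2025), the experiment is randomized, all studies sample the same population, and potential outcomes do not depend on the study. The observational study gives $\BP(Y_d\in\cdot\,,S=d)$ and the experiment gives $\BP(Y_d\in\cdot)$. By subtraction, the laws of $(Y_1,S)$ and $(Y_0,S)$ are identified (Sakaguchi, 2025, Lemma 3.2). For $k>2$, a study is an experiment that records one choice $S$ from a menu of $k$ options before treatment is randomized. It identifies the same two laws.

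\subsection{Identified Sets}

Let $\Pi(S)$ be the set of laws of pairs $(Y_1',Y_0')$ for which some $S'$ satisfies $(Y_d',S')\sim(Y_d,S)$ for $d=0,1$. Equivalently, $\pi\in\Pi(S)$ if $\pi=\sum_j\pi_j$, where $\pi_j\ge0$ has marginals $\BP(Y_d\in\cdot\,,S=j)$. This is the identified set for the joint law under one study (cf.\ Sakaguchi, 2025, Theorem 3.3).

With studies $S_1,S_2,\dots$ and no restriction relating their selection rules, the identified set is $\bigcap_i\Pi(S_i)$. To see that every law in the intersection fits the data, draw the variables $S_i'$ independently given $(Y_1',Y_0')$. The most that $k$-option studies can reveal is therefore
\[
\Pi_k\equiv\bigcap\{\Pi(S):S\text{ is a $k$-option type}\}.
\]
Define $\Pi_W$ like $\Pi(S)$, with $W$ in place of $S$. It is the identified set from an experiment that records $W$. Since any type can be simulated from $W$,
\[
\Pi_1\supseteq\Pi_2\supseteq\Pi_3\supseteq\cdots\supseteq\Pi_W ,
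\]
where $\Pi_1$ corresponds to the experiment alone.

\subsection{DTE Parameters and the Choice Number}

The parameter is $\theta_o\equiv\E[\psi(Y_1,Y_0)]$, with $\psi$ Borel and bounded on compact sets. Let $\theta_k^L$ and $\theta_k^U$ be the infimum and supremum of $\int\psi\,d\pi$ over $\Pi_k$. Define $\theta_W^L$ and $\theta_W^U$ likewise over $\Pi_W$.

\begin{definition}[Choice Number]
The choice number $\kappa(\psi)$ is the least $k$ such that $\theta_k^L=\theta_W^L$ and $\theta_k^U=\theta_W^U$ in every compactly supported population. If there is no such $k$, then $\kappa(\psi)=\infty$.
\end{definition}

We call points of $\MY_1$ rows and points of $\MY_0$ columns, and write
\[
\Delta_\psi(a,a';b,b')\equiv\psi(a,b)+\psi(a',b')-\psi(a,b')-\psi(a',b).
\]
A function is \emph{additive} if it is a function of the row plus a function of the column. This holds exactly when all its cross-differences $\Delta$ vanish. A \emph{row difference} is a function $\psi(a,\cdot)-\psi(a',\cdot)$, and a \emph{column difference} is a function $\psi(\cdot,b)-\psi(\cdot,b')$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

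\section{Characterization for Binary Self-Selection}\label{sec:binary}

\subsection{The Three-Point Condition}

Three distinct rows can be matched one-to-one with three distinct columns in six ways. The value of a matching is the sum of $\psi$ over its three pairs.

\begin{definition}[Three-Point Condition]
The function $\psi$ satisfies the three-point condition if the following holds for any three distinct rows and three distinct columns: when the matching of largest value and the matching of smallest value are both unique, they have a pair in common.
\end{definition}

The condition is unchanged if $\psi$ is negated or transposed. For Borel sets $A\subseteq\MY_1$ and $B\subseteq\MY_0$, define the \emph{target type}
\[
S_{A,B}\equiv\I\{\mu_1(A\mid W)>\mu_0(B\mid W)\}.
\]
This is the choice of a person who seeks an outcome in $A$ if treated and in $B$ if untreated.

\begin{theorem}[Identification Power of Binary Self-Selection]\label{thm:binary}
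Let $\psi$ be continuous. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\psi$ satisfies the three-point condition.
\item[(b)] $\kappa(\psi)\le2$.
\item[(c)] $\theta_2^L=\theta_W^L$ whenever $(Y_1,Y_0,W)$ has finite support.
\end{itemize}
Suppose they hold, and fix compact sets $K_d\subseteq\MY_d$ and $\varepsilon>0$. Then there is a finite list of pairs $(A,B)$ whose target types give bounds within $\varepsilon$ of $\theta_W^L$ and $\theta_W^U$, in every population with outcomes in $K_1\times K_0$. If $K_1$ and $K_0$ are finite, one can take $\varepsilon=0$.
\end{theorem}

The list does not depend on the population, so the studies can be designed without knowing what $W$ is. On finite outcome sets every $\psi$ is continuous, and the theorem covers all parameters $\E[\psi(Y_1,Y_0)]$.

\begin{example}[Supermodularity in Indices]\label{ex:index}
Call $\psi$ \emph{index-supermodular} if there are real functions $p$ and $q$ such that $\Delta_\psi(a,a';b,b')\ge0$ whenever $p(a)\ge p(a')$ and $q(b)\ge q(b')$. Sort three rows by $p$ and three columns by $q$. Undoing an inversion never lowers the value of a matching. Hence the sorted matching is a maximizer and the reversed matching is a minimizer. They share the middle pair, so the three-point condition holds. This covers $y_1y_0$, and $f(y_1-y_0)$ for convex or concave $f$.
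\end{example}

\begin{example}[Fraction Affected]
Let $\psi=\I\{y_1\ne y_0\}$ on a finite set of at least three categories. On any three rows and three columns, at least two matchings avoid all equal pairs. The maximizer is never unique, so the condition holds. This $\psi$ is not index-supermodular, because each of three categories would need an index $q$ strictly between those of the other two.
\end{example}

\begin{example}[Third Moment]
Let $\psi=(y_1-y_0)^3$ on $\{-1,0,1\}^2$. The two cyclic matchings have values $6$ and $-6$, and the other four have value $0$. The cyclic matchings share no pair, so the condition fails.
\end{example}

\subsection{Two Decompositions}

Each direction of the theorem rests on a decomposition of $\psi$ over a finite grid. For nonempty proper subsets $A\subset\MY_1$ and $B\subset\MY_0$, let
\[
\alpha(A,B)\equiv\Big(\min_{a\in A,\ a'\notin A,\ b\in B,\ b'\notin B}\Delta_\psi(a,a';b,b')\Big)^+ .
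\]

\begin{lemma}[Decomposition into Rectangles]\label{lem:split}
If $\MY_1$ and $\MY_0$ are finite and $\psi$ satisfies the three-point condition, then $\psi-\frac12\sum_{A,B}\alpha(A,B)\I_{A\times B}$ is additive.
\end{lemma}

One target study gives the best possible lower bound on the probability of one rectangle. A law that minimizes $\int\psi$ attains these bounds simultaneously for all rectangles with $\alpha>0$. This gives sufficiency.

For necessity we use a single population. Call a subset of a finite grid \emph{optimal} if it is the support of a law that minimizes $\int\psi$ among laws with the same marginals. In the \emph{test population}, $W$ is uniform over the optimal sets and $(Y_1,Y_0)$ is uniform on $W$. Call $\varphi$ \emph{concordant} with $\psi$ if $\Delta_\varphi>0$ implies $\Delta_\psi>0$ at every quadruple. By antisymmetry, $\Delta_\psi\ge0$ then implies $\Delta_\varphi\ge0$, and $\Delta_\psi=0$ implies $\Delta_\varphi=0$.

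\begin{lemma}[Test Population]\label{lem:test}
Let $\MY_1$ and $\MY_0$ be finite, and suppose that $\theta_k^L=\theta_W^L$ in the test population. Then:
\begin{itemize}
\item[(i)] $\theta_k^L=\theta_W^L$ in every population;
\item[(ii)] $\psi$ is a finite sum of concordant functions, each of which has at most $k$ distinct rows and at most $k$ distinct columns, up to additive constants.
\end{itemize}
\end{lemma}

\section{Larger Menus}\label{sec:menus}

\subsection{Two Options or Infinitely Many}

The bound $k$ in Lemma~\ref{lem:test}(ii) does not grow as the grid is refined. On connected outcome spaces this is a severe restriction, and it leads to our second main result.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}\leavevmode
\begin{itemize}
\item[(i)] Let $\MY_1=\MY_0=\Real$ and $\psi(y_1,y_0)=f(y_1-y_0)$ with $f$ continuous. If $f$ is convex or concave, then $\kappa(\psi)\le2$. Otherwise $\kappa(\psi)=\infty$.
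\item[(ii)] Let $\MY_1$ and $\MY_0$ be connected open subsets of Euclidean spaces, and let $\psi$ be continuous. Suppose that any row or column difference that is constant on a nonempty open set is constant, as holds for real-analytic $\psi$. If $\psi$ is index-supermodular, then $\kappa(\psi)\le2$. Otherwise $\kappa(\psi)=\infty$.
\end{itemize}
In both parts, if $\kappa(\psi)=\infty$, then for every $k$ there is a finitely supported population with $\theta_k^L<\theta_W^L$, and one with $\theta_k^U>\theta_W^U$.
\end{theorem}

By part (i), observational studies can replace the confounder for $\E[(Y_1-Y_0)^2]$, $\E|Y_1-Y_0|$, and $\E[(Y_0-Y_1)^+]$. No fixed menu size can do so for the third moment, or for an S-shaped valuation of gains and losses.

Part (ii) shows that vector outcomes behave differently from scalar ones. The product $y_1y_0$ has choice number two. The inner product $y_1^{\top}y_0$ on $\Real^2\times\Real^2$ has choice number infinity. Its row differences include both coordinate functions, and these are not monotone functions of a common index.

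\begin{remark}[Scope]
The theorem concerns exact attainment and does not measure the size of the gap. It also relies on the absence of restrictions across studies. An assumption such as monotonicity of selection links choices across studies and changes the identified set. Discreteness of the counterexamples is inessential: since $\psi$ is continuous, the gap survives when each outcome value is spread independently over a small neighborhood.
\end{remark}

\subsection{The Fraction of Positive Treatment Effects}

With discrete outcomes, every finite choice number occurs.

\begin{proposition}[Ordinal Outcomes]\label{prop:ordinal}
Let $\psi=\I\{y_1>y_0\}$. If $\MY_1=\MY_0=\{1,\dots,n\}$, then $\kappa(\psi)=n$. If $\MY_1=\MY_0=\Real$, then $\kappa(\psi)=\infty$.
\end{proposition}

The application in Sakaguchi (2025) bounds the fraction harmed on a rating scale with 101 levels. For that parameter, a guarantee of reaching the bounds given $W$ requires menus with 101 options. For the variance of the effect on the same scale, binary choices suffice.

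\subsection{Strict Loss in a Given Population}

The choice number is a worst case over populations. The next result shows that the loss is not confined to specially constructed ones.

\begin{proposition}[Strict Loss]\label{prop:strict}\leavevmode
\begin{itemize}
\item[(i)] Let $\MY_1$ and $\MY_0$ be finite. Suppose that $(\mu_1(\cdot\mid W),\mu_0(\cdot\mid W))$ has full support in the product of the two probability simplices. Then $[\theta_k^L,\theta_k^U]=[\theta_W^L,\theta_W^U]$ if and only if $k\ge\kappa(\psi)$.
\item[(ii)] Let $\psi=\I\{y_1>y_0\}$, and let each $Y_d$ have a positive continuous density on $\Real$ given $W$. Suppose that on an event of positive probability, the function $G_W(t)\equiv\BP(Y_0\le t\mid W)-\BP(Y_1\le t\mid W)$ has a positive maximum at a unique point $T$. If the law of $T$ on this event has more than $k$ support points, then $\theta_k^L<\theta_W^L$.
\end{itemize}
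\end{proposition}

\section{A Design and a Numerical Illustration}\label{sec:design}

For supermodular $\psi$, the required studies fit into two self-selection arms of a doubly randomized preference trial (R\"ucker, 1989). Let the outcomes lie in $[0,1]$, and let $\psi$ be continuous, supermodular, and not additive. Put $m=\Delta_\psi(1,0;1,0)>0$. Then $\Delta_\psi(t_1,0;t_0,0)/m$ is a distribution function on $[0,1]^2$. Draw targets $(T_1,T_0)$ from it, independently of $(Y_1,Y_0,W)$. We have
\[
\theta_o=\theta_{\mathrm{add}}+m\,\BP(Y_1\ge T_1,\,Y_0\ge T_0),\qquad
\theta_{\mathrm{add}}\equiv\E[\psi(Y_1,0)+\psi(0,Y_0)]-\psi(0,0).
\]

Each participant sees her targets and chooses a treatment $D$. In arm $L$ she wins if $D=1$ and $Y_1\ge T_1$, or if $D=0$ and $Y_0<T_0$. In arm $U$ she wins if $Y_D\ge T_D$. Let $w_L$ and $w_U$ be the winning probabilities.

\begin{proposition}[Random Targets]\label{prop:design}
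However participants choose,
\[
w_L-\BP(Y_0<T_0)\le\frac{\theta_o-\theta_{\mathrm{add}}}{m}\le\BP(Y_1\ge T_1)+\BP(Y_0\ge T_0)-w_U .
\]
If they maximize their chance of winning given $W$ and the targets, the resulting bounds on $\theta_o$ equal $\theta_W^L$ and $\theta_W^U$.
\end{proposition}

Both bounds are linear in means of bounded observable variables, so they can be estimated at the parametric rate whatever the dimension of $W$. Mistakes by participants widen the bounds but do not invalidate them. The substantive assumption is that the prize does not alter the potential outcomes.

For a numerical illustration, let $Y_d=Z_d+e_d$. The confounder $W=(Z_1,Z_0)$ is centered normal with variances $3/4$ and covariance $3/8$, and $e_d\mid W\sim N(0,1/4)$. Optimal choice in arm $U$ is selection on gains, $\I\{Z_1-Z_0>T_1-T_0\}$. In arm $L$ it is selection on levels, $\I\{Z_1+Z_0>T_1+T_0\}$. The argument for Proposition~\ref{prop:design} applies to each fixed pair of targets in $\Real^2$. Integrating over targets with Hoeffding's covariance formula gives the following bounds on $\mathrm{Cor}(Y_1,Y_0)$.

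\begin{center}
\begin{tabular}{lc}
\toprule
Data & Bounds\\
\midrule
Experiment alone & $[-1,\ 1]$\\
Adding selection on gains, at all thresholds & $[-1,\ 5/8]$\\
Adding also selection on levels, at all thresholds & $[1/8,\ 5/8]$\\
Experiment that records $W$ & $[1/8,\ 5/8]$\\
\bottomrule
\end{tabular}
\end{center}

The last row is $3/8\pm1/4$. The second lower bound stays at $-1$ because $Y_1$ and $-Y_0$ have the same law given $Z_1-Z_0$.

In the same population, Proposition~\ref{prop:strict}(ii) applies on the event $Z_1>Z_0$, with $T=(Z_1+Z_0)/2$. So for every $k$, all $k$-option studies together give a strictly weaker lower bound on $\BP(Y_1>Y_0)$ than observing $W$ does.

\section{Conclusion}\label{sec:conclusion}

For continuous $\psi$, an experiment combined with enough observational studies can replace a measurement of the confounder in every compactly supported population exactly when the three-point condition holds. For continuous functions of a real treatment effect, and for real-analytic $\psi$ on connected open sets, either a binary choice achieves this or no finite menu does. In the first case it is enough to vary the incentives behind self-selection. In the second, guaranteeing the same bounds requires richer measurements on each person or assumptions that link the studies.

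\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Bandelt, H.-J., and A. W. M. Dress (1992): ``A canonical decomposition theory for metrics on a finite set,'' \emph{Advances in Mathematics}, 92, 47--105.

Beresteanu, A., I. Molchanov, and F. Molinari (2012): ``Partial identification using random set theory,'' \emph{Journal of Econometrics}, 166, 17--32.

Blackwell, D. (1953): ``Equivalent comparisons of experiments,'' \emph{Annals of Mathematical Statistics}, 24, 265--272.

Cambanis, S., G. Simons, and W. Stout (1976): ``Inequalities for $Ek(X,Y)$ when the marginals are fixed,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 36, 285--294.

Chassang, S., G. Padr\'o i Miquel, and E. Snowberg (2012): ``Selective trials: A principal-agent approach to randomized controlled experiments,'' \emph{American Economic Review}, 102, 1279--1309.

Chavez, C. (2026): ``Designing encouragement experiments under partial identification,'' arXiv:2612.27973.

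Fan, Y., E. Guerre, and D. Zhu (2017): ``Partial identification of functionals of the joint distribution of `potential outcomes','' \emph{Journal of Econometrics}, 197, 42--59.

Herrmann, S., and M. Joswig (2008): ``Splitting polytopes,'' arXiv:0805.0774.

Hirai, H. (2006): ``A geometric study of the split decomposition,'' \emph{Discrete \& Computational Geometry}, 36, 331--361.

Ji, W., L. Lei, and A. Spector (2023): ``Model-agnostic covariate-assisted inference on partially identified causal effects,'' arXiv:2310.08115.

Lu, J., P. Ding, and T. Dasgupta (2018): ``Treatment effects on ordinal outcomes: Causal estimands and sharp bounds,'' \emph{Journal of Educational and Behavioral Statistics}, 43, 540--567.

Makarov, G. D. (1982): ``Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed,'' \emph{Theory of Probability and Its Applications}, 26, 803--806.

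R\"ucker, G. (1989): ``A two-stage trial design for testing treatment, self-selection and treatment preference effects,'' \emph{Statistics in Medicine}, 8, 477--485.

Sakaguchi, S. (2025): ``The identification power of combining experimental and observational data for distributional treatment effect parameters,'' arXiv:2508.12206.

Song, Y., F. R. Guo, K. C. G. Chan, and T. S. Richardson (2024): ``The categorical instrumental variable model: Characterization, partial identification, and statistical inference,'' arXiv:2405.09510.

Tian, J., and J. Pearl (2000): ``Probabilities of causation: Bounds and identification,'' \emph{Annals of Mathematics and Artificial Intelligence}, 28, 287--313.\par}

\newpage
\appendix
\part*{Supplemental Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs and Preliminary Lemmas}

We use the following form of linear programming duality. On a finite grid, a measure minimizes $\int\varphi$ among measures with the same marginals if and only if some additive $\ell\le\varphi$ equals $\varphi$ on its support. A minimizer can be chosen measurably in the marginals, for example by taking the one of least Euclidean norm.

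\begin{proof}[Proof of Lemma~\ref{lem:split}]
\emph{Step 1: an inequality for three columns.} Fix distinct rows $a,x,a'$. Let $p=\psi(a,\cdot)-\psi(x,\cdot)$, $q=\psi(x,\cdot)-\psi(a',\cdot)$, and $r=p+q$. For any columns, labeled $1,2,3$, we claim that
\begin{align}
\min\{r_1,r_2\}&\le\max\{q_1,q_3\}+\max\{p_2,p_3\},\label{eq:T1}\\
\max\{r_1,r_2\}&\ge\min\{q_1,q_3\}+\min\{p_2,p_3\}.\label{eq:T2}
\end{align}
Inequality \eqref{eq:T2} is \eqref{eq:T1} for $-\psi$, and \eqref{eq:T1} is immediate if two of the columns coincide. So let them be distinct, and shift $p$ and $q$ so that $p_3=q_3=0$. Up to a common constant, the matching that sends $a$ to $i$ and $a'$ to $j$ has value $p_i-q_j$. The six values are
\[
p_1,\quad p_2,\quad -q_1,\quad -q_2,\quad p_1-q_2,\quad p_2-q_1 .
\]
If \eqref{eq:T1} fails, then $p_1>q_1^-+p_2^+$ and $q_2>q_1^++p_2^-$. Hence $p_1$ is the unique largest value and $-q_2$ is the unique smallest. The corresponding matchings send $(a,x,a')$ to $(1,2,3)$ and to $(3,1,2)$. They share no pair, contrary to the three-point condition.

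\emph{Step 2: adding one point.} For disjoint nonempty sets of rows $A,A'$ and disjoint nonempty sets of columns $B,B'$, let $\beta(A,A';B,B')$ be the positive part of the minimum of $\Delta_\psi$ over $A\times A'\times B\times B'$. For a row $x\notin A\cup A'$, put
\[
\beta=\beta(A,A';B,B'),\quad \beta_1=\beta(A\cup\{x\},A';B,B'),\quad \beta_2=\beta(A,A'\cup\{x\};B,B').
\]
We show that $\beta=\beta_1+\beta_2$.

Clearly $\beta_1,\beta_2\le\beta$. If both are positive, the identity $\Delta_\psi(a,a';\cdot)=\Delta_\psi(a,x;\cdot)+\Delta_\psi(x,a';\cdot)$ gives $\beta\ge\beta_1+\beta_2$. So this inequality always holds.

Suppose it is strict. Then the minima defining $\beta_1$ and $\beta_2$ are attained at quadruples involving $x$. Thus there are $a\in A$, $a'\in A'$, $b_1,b_2\in B$, and $c_1,c_2\in B'$ such that, in the notation of Step 1,
\[
\beta_1=(q(b_1)-q(c_1))^+,\qquad \beta_2=(p(b_2)-p(c_2))^+ .
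\]
Let $\rho=\min_i r(b_i)$, $\rho'=\max_i r(c_i)$, and $z=q(c_1)+p(b_2)$. Since $\beta>0$,
\begin{equation}\label{eq:gap}
\rho-\rho'\ge\beta>\beta_1+\beta_2 .
\end{equation}
Inequality \eqref{eq:T1} at $(b_1,b_2,c_1)$ reads $\rho\le\beta_1+\max\{z,r(c_1)\}$. As $r(c_1)\le\rho'<\rho-\beta_1$, it gives $z\ge\rho-\beta_1$. Inequality \eqref{eq:T2} at $(c_1,c_2,b_2)$ reads $\rho'\ge\min\{z,r(b_2)\}-\beta_2$. As $r(b_2)\ge\rho>\rho'+\beta_2$, it gives $z\le\rho'+\beta_2$. These two bounds on $z$ contradict \eqref{eq:gap}. By transposition, the same identity holds when a column is added.

\emph{Step 3.} Start from $(\{a\},\{a'\};\{b\},\{b'\})$ and add the remaining rows and columns one at a time. This yields
\[
\Delta_\psi(a,a';b,b')^+=\sum\{\alpha(A,B):a\in A,\ a'\notin A,\ b\in B,\ b'\notin B\}.
\]
The cross-difference of $\I_{A\times B}$ is $(\I_A(a)-\I_A(a'))(\I_B(b)-\I_B(b'))$. Summing over the four sign patterns, the cross-difference of $\frac12\sum\alpha(A,B)\I_{A\times B}$ is $\frac12(2\Delta_\psi^+-2\Delta_\psi^-)=\Delta_\psi$.
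\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\pi^*$ be the law of $(Y_1,Y_0)$ in the test population. By duality, the uniform law on an optimal set minimizes $\int\psi$ given its marginals. Hence $\int\psi\,d\pi^*=\theta_W^L$, and by hypothesis $\pi^*$ minimizes $\int\psi$ over $\Pi_k$.

Every $k$-option type is a mixture of types $s(W)$, where $s$ maps the optimal sets to $\{1,\dots,k\}$. A law in every $\Pi(s(W))$ also lies in $\Pi(S)$ for such a mixture $S$, as one sees by mixing its decompositions. So $\Pi_k$ is the intersection of the finitely many polytopes $\Pi(s(W))$. The normal cone of an intersection of polytopes is the sum of their normal cones. Therefore $\psi=\sum_s\varphi_s$, where $\pi^*$ minimizes $\int\varphi_s$ over $\Pi(s(W))$.

It follows that $\BP((Y_1,Y_0)\in\cdot\,,s(W)=j)$ minimizes $\int\varphi_s$ given its marginals. By duality there are additive functions $\ell_{s,1},\dots,\ell_{s,k}\le\varphi_s$ such that
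\begin{equation}\label{eq:contact}
\varphi_s=\ell_{s,s(\Gamma)}\ \text{ on }\Gamma,\qquad\text{for every optimal set }\Gamma .
\end{equation}

(i) In an arbitrary population, let $\gamma_W$ be a $\psi$-minimizing coupling of $\mu_1(\cdot\mid W)$ and $\mu_0(\cdot\mid W)$. Let $\Gamma_W$ be its support and $S_s=s(\Gamma_W)$. Because each $\ell_{s,j}$ is additive, every $\pi\in\Pi(S_s)$ satisfies
\[
\int\varphi_s\,d\pi\ge\E[\ell_{s,S_s}(Y_1,Y_0)]=\E\int\ell_{s,S_s}\,d\gamma_W=\E\int\varphi_s\,d\gamma_W .
\]
Summing over $s$ gives $\theta_k^L\ge\theta_W^L$. The reverse inequality always holds.

(ii) Each set $\{a\}\times\MY_0$ is optimal. By \eqref{eq:contact}, every row of $\varphi_s$ is a row of one of $k$ additive functions. So there are at most $k$ distinct rows up to constants, and likewise for columns. If $\Delta_\psi(a,a';b,b')\le0$, then $\{(a,b),(a',b')\}$ is optimal. For the corresponding $\ell$,
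\[
\varphi_s(a,b)+\varphi_s(a',b')=\ell(a,b')+\ell(a',b)\le\varphi_s(a,b')+\varphi_s(a',b).
\]
Thus $\varphi_s$ is concordant with $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{(a) implies (b) and the final claim.} First let $K_1$ and $K_0$ be finite. For $S=S_{A,B^c}$, every $\pi\in\Pi(S)$ satisfies
\begin{equation}\label{eq:rect}
\pi(A\times B)\ge\BP(Y_1\in A,S=1)-\BP(Y_0\notin B,S=1)=\E\big[(\mu_1(A\mid W)-\mu_0(B^c\mid W))^+\big].
\end{equation}
Let $\gamma_W$ be a $\psi$-minimizing coupling of the conditional laws. If $\alpha(A,B)>0$, then $\gamma_W$ cannot charge both $A\times B$ and $A^c\times B^c$, since exchanging partners would lower $\int\psi$. The first of these masses minus the second is $\mu_1(A\mid W)-\mu_0(B^c\mid W)$. Hence $\E\gamma_W\in\Pi_W$ attains equality in \eqref{eq:rect} whenever $\alpha(A,B)>0$. By Lemma~\ref{lem:split}, every $\pi$ consistent with the experiment and these target studies has $\int\psi\,d\pi\ge\E\int\psi\,d\gamma_W=\theta_W^L$.

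For compact $K_d$, partition each into finitely many Borel cells, so that rounding to a representative of each cell changes $\psi$ by at most $\varepsilon/2$. Apply the finite case to the rounded outcomes. Lift $\gamma_W$ by drawing $Y_d$ from $\mu_d(\cdot\mid W)$ conditioned on its cell. This shows that $\int\psi\,d\pi\ge\theta_W^L-\varepsilon$ for every $\pi$ consistent with the experiment and finitely many target studies. The targets depend only on $\psi$ and the partitions. Applying the argument to $-\psi$ gives the upper bound, and letting $\varepsilon\to0$ gives (b).

\emph{(b) implies (c)} by definition.

\emph{(c) implies (a).} Suppose the condition fails on a $3\times3$ grid, and restrict $\psi$ to it. The six matchings fall into two parity classes. Each class partitions the nine cells, and two matchings from different classes share exactly one cell. The unique best and worst matchings are disjoint, so they lie in one class. Label that class $E_1,E_2,E_3$, with values $e_1>e_2>e_3$. Label the other class $O_1,O_2,O_3$, with values $o_j\in(e_3,e_1)$. Subtract a constant from $\psi$ so that $e_2=0$. Then $e_1+e_3=\sum_jo_j$.

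Let $J=\{j:o_j>0\}$ and define the signed measure
\[
h=\I_{E_1}+(|J|-1)\I_{E_2}-\sum_{j\in J}\I_{O_j}.
\]
It has zero marginals, and $\int\psi\,dh=e_1-\sum_{j\in J}o_j$. If this were zero, then $|J|\ge2$, because $e_1$ exceeds $0$ and every $o_j$. Then $e_3=\sum_{j\notin J}o_j$ would equal $0$ or some $o_j$, which is impossible. So $\int\psi\,dh\ne0$.

By (c) and Lemma~\ref{lem:test}(ii), $\psi$ is a sum of concordant functions, each equal to an additive function plus a multiple of some $\I_{A\times B}$. We reach a contradiction by showing that $h(A\times B)=0$ for each summand that is not additive.

One of $A,A^c$ is a singleton $\{a\}$, and one of $B,B^c$ is a singleton $\{b\}$. So $h(A\times B)=\pm h(a,b)$. By concordance, $\Delta_\psi(a,a';b,b')$ has one strict sign for all $a'\ne a$ and $b'\ne b$. Let $(a,b)$ be the cell $E_i\cap O_j$. For each $i'\ne i$, the number $o_j-e_{i'}$ is such a cross-difference. If the sign is positive, then $i=1$ and $o_j>0$, so $h(a,b)=1-1=0$. If it is negative, then $i=3$ and $o_j<0$, so again $h(a,b)=0$.
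\end{proof}

Call $A$ an \emph{upper set} of a real function $v$ if $v(a)>v(a')$ for all $a\in A$ and $a'\notin A$. The upper sets of one function are nested. A nonempty proper upper set equals $\{v>c\}$ or $\{v\ge c\}$ for some $c$. If $v$ is continuous, such a set is therefore open or closed, and its boundary is a nowhere dense subset of $\{v=c\}$. If $\varphi$ is concordant with $\psi$, every superlevel set of a row or column difference of $\varphi$ is an upper set of the corresponding difference of $\psi$.

Call a row $a$ \emph{regular} for $\varphi$ if $\varphi(a'',\cdot)-\varphi(a,\cdot)$ is a constant function for all $a''$ near $a$. Define regular columns in the same way.

\begin{lemma}\label{lem:global}
Let $\psi$ be continuous, and suppose that $\theta_k^L=\theta_W^L$ in every finitely supported population. For any quadruple at which $\Delta_\psi>0$, there is a concordant $\varphi$ on $\MY_1\times\MY_0$ that has $\Delta_\varphi>0$ at this quadruple and whose regular rows and regular columns are dense.
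\end{lemma}

\begin{proof}
On any finite grid containing the quadruple, some summand in Lemma~\ref{lem:test}(ii) has a positive cross-difference there. Its cross-differences are those of a function $M(\iota_1(a),\iota_0(b))$, where $M$ is a $k\times k$ matrix and each $\iota_d$ takes values in $\{1,\dots,k\}$. Only the signs of the cross-differences of $M$ matter, so we may take $M$ from a fixed finite set $\mathcal M$.

The space $\mathcal M\times\{1,\dots,k\}^{\MY_1}\times\{1,\dots,k\}^{\MY_0}$ is compact in the product topology. The requirements on each finite grid define a nonempty closed subset, and these subsets have the finite intersection property. A common point gives a concordant $\varphi=M(\iota_1,\iota_0)$ on the whole space, with $\Delta_\varphi>0$ at the quadruple.

The column differences of $\varphi$ have only finitely many superlevel sets in total. Each is an upper set of a continuous function, so the union of their boundaries is closed and nowhere dense. Near any row outside this union, all column differences of $\varphi$ are constant, so that row is regular. The argument for columns is the same.
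\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The claims that $\kappa(\psi)\le2$ follow from Example~\ref{ex:index} and Theorem~\ref{thm:binary}. For the converses, suppose that for some $k$ we have $\theta_k^L=\theta_W^L$ in every finitely supported population. We show that $f$ is convex or concave in (i), and that $\psi$ is index-supermodular in (ii). The statement on upper bounds follows by considering $-\psi$.

\medskip\noindent
\emph{Part (i), Step 1: if $\varphi$ is concordant and $a,a'$ are regular, then $u=\varphi(a,\cdot)-\varphi(a',\cdot)$ is monotone.}
Let $B$ be a nonempty proper superlevel set of $u$, and let $w=\psi(a,\cdot)-\psi(a',\cdot)$. For small $|s|$, the function $\varphi(a+s,\cdot)-\varphi(a'+s,\cdot)$ differs from $u$ by a constant. So $B$ is an upper set of $\psi(a+s,\cdot)-\psi(a'+s,\cdot)=w(\cdot-s)$. Thus $B$ and $B-s$ are both upper sets of $w$, and they are nested.

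Consequently $P=\{s:B+s\subseteq B\}$ contains $s$ or $-s$ for every small $s$. The set $P$ is closed under addition. It is also topologically closed, because $B$ or its complement is closed. Hence $P$ contains $[0,\infty)$ or $(-\infty,0]$, and $B$ is a half-line. Nested half-lines point in the same direction, so $u$ is monotone. The same conclusion holds for the difference of two regular columns.

\emph{Step 2: every column difference $v=\psi(\cdot,b)-\psi(\cdot,b')$ is monotone.}
Suppose not. After exchanging $b$ and $b'$ if necessary, there are $x_1<x_2<x_3$ and, by continuity, $z,z'$ with
\[
v(x_2)>v(z)>v(z')>\max\{v(x_1),v(x_3)\}.
\]
Take $\varphi$ from Lemma~\ref{lem:global} for $(z,z';b,b')$. Move the $x_i$ slightly so that they are regular and the inequalities persist. By concordance, for $i=1,3$,
\[
\Delta_\varphi(x_2,x_i;b,b')=\Delta_\varphi(x_2,z;b,b')+\Delta_\varphi(z,z';b,b')+\Delta_\varphi(z',x_i;b,b')>0 .
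\]
By Step 1, $\varphi(x_2,\cdot)-\varphi(x_i,\cdot)$ is monotone. So both inequalities persist when $b$ and $b'$ are moved away from each other to regular columns $\tilde b$ and $\tilde b'$. Then $\varphi(\cdot,\tilde b)-\varphi(\cdot,\tilde b')$ is larger at $x_2$ than at $x_1$ and $x_3$. This contradicts Step 1.

\emph{Step 3.} By Step 2, $v_\tau(x)=f(x+\tau)-f(x)$ is monotone for every $\tau$. Infinitely many of the functions $v_{2^{-j}}$ have the same direction, say nondecreasing. For dyadic $\tau>0$, $v_\tau$ is a sum of translates of one of these, so it is nondecreasing. By continuity this holds for all $\tau>0$. Hence $f(x+\tau)-f(x)\ge f(x)-f(x-\tau)$, and $f$ is convex. The other direction gives concavity.

\medskip\noindent
\emph{Part (ii).} Write $y\sim y'$ if $\psi(\cdot,y)-\psi(\cdot,y')$ is constant. This is a closed equivalence relation on $\MY_0$.

\emph{Step 1.} Let $\varphi$ be concordant, let $a$ be regular, and let $B$ be a nonempty proper superlevel set of $\varphi(a,\cdot)-\varphi(a',\cdot)$. We claim that any two boundary points $y,y'$ of $B$ are equivalent. For $a''$ near $a$, the set $B$ is an upper set of $\psi(a'',\cdot)-\psi(a',\cdot)$, which therefore takes the same value at $y$ and $y'$. So $\psi(\cdot,y)-\psi(\cdot,y')$ is constant near $a$, and by hypothesis it is constant.

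\emph{Step 2: each level set of a nonconstant row difference $w=\psi(a,\cdot)-\psi(a',\cdot)$ lies in one equivalence class.}
Let $w(y)=w(y')=c$. Suppose first that $y$ and $y'$ both lie in the closure of $\{w>c\}$. Take small balls $N\ni y$ and $N'\ni y'$. Choose $\zeta\in N'$ and then $z,z'\in N$ with
\[
w(\zeta)>w(z)>w(z')>w(y').
\]
There are open sets $V\ni a$ and $V'\ni a'$ such that these inequalities hold for $\tilde w=\psi(\tilde a,\cdot)-\psi(\tilde a',\cdot)$ whenever $\tilde a\in V$ and $\tilde a'\in V'$.

The function $v=\psi(\cdot,z)-\psi(\cdot,z')$ is not constant, so it is constant on neither $V$ nor $V'$. Choose $a_0\in V$ and $a_0'\in V'$ such that the open sets $V\cap\{v>v(a_0)\}$ and $V'\cap\{v<v(a_0')\}$ are nonempty. Take $\varphi$ from Lemma~\ref{lem:global} for $(a_0,a_0';z,z')$, and take regular rows $\tilde a$ and $\tilde a'$ in these two open sets. By concordance,
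\[
\Delta_\varphi(\tilde a,\tilde a';z,z')\ge\Delta_\varphi(a_0,a_0';z,z')>0 .
\]
So some superlevel set $B$ of $\varphi(\tilde a,\cdot)-\varphi(\tilde a',\cdot)$ contains $z$ but not $z'$. Being an upper set of $\tilde w$, it contains $\zeta$ but not $y'$. Its boundary therefore meets both $N$ and $N'$. By Step 1, these balls contain equivalent points. Shrinking them gives $y\sim y'$.

Exchanging $a$ and $a'$ gives the same conclusion when $y$ and $y'$ lie in the closure of $\{w<c\}$. By hypothesis $\{w=c\}$ has empty interior, so the two closures cover $\MY_0$. If both are nonempty, they intersect because $\MY_0$ is connected, and $w=c$ on the intersection. The claim follows by transitivity.

\emph{Step 3.} An additive $\psi$ is index-supermodular. Otherwise, fix a nonconstant row difference $q$. Every row difference is constant on equivalence classes. So by Step 2, every nonconstant row difference $w$ has the same level sets as $q$, that is, $w=g\circ q$ with $g$ injective. Any compact subinterval of $q(\MY_0)$ lies in $q(K)$ for a compact path $K$. The graph of $g$ over $q(K)$ is the compact set $(q,w)(K)$. Thus $g$ is continuous, and hence strictly monotone.

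Fix $b_0,b_0'$ with $q(b_0)>q(b_0')$, and let $p=\psi(\cdot,b_0)-\psi(\cdot,b_0')$. If $p(a)\ge p(a')$, then $w=\psi(a,\cdot)-\psi(a',\cdot)$ satisfies $w(b_0)\ge w(b_0')$. So $w$ is constant or increasing in $q$. This is index-supermodularity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ordinal}]
For every $t\in\{1,\dots,n\}$,
\begin{equation}\label{eq:makarov}
\I\{y_0\le t\}-\I\{y_1\le t\}\le\I\{y_1>y_0\}\le\I\{y_1>t\}+\I\{y_0<t\}.
\end{equation}
For given marginals, the sharp bounds on $\BP(Y_1>Y_0)$ are obtained by taking expectations in \eqref{eq:makarov} and optimizing over $t$ (Lu, Ding, and Dasgupta, 2018). For each bound, let $S$ be the optimizing $t$ given $W$. This is an $n$-option type that delivers the bound given $W$. So $\kappa(\psi)\le n$.

Conversely, let $n\ge2$ and write $d_\varphi(i,j)=\Delta_\varphi(i,i+1;j,j+1)$. Then $d_\psi(i,i)=-1$, $d_\psi(i+1,i)=1$, and $d_\psi=0$ elsewhere. A concordant $\varphi$ has $d_\varphi=0$ wherever $d_\psi=0$. It also satisfies, for $1\le i\le n-2$,
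\[
d_\varphi(i,i)+d_\varphi(i+1,i)=0,\qquad d_\varphi(i+1,i)+d_\varphi(i+1,i+1)=0,
\]
because these sums are cross-differences that vanish for $\psi$. Hence $\varphi$ is $c\psi$ plus an additive function. If $c\ne0$, it has $n$ distinct rows up to constants. By Lemma~\ref{lem:test}(ii), $\theta_k^L<\theta_W^L$ in the test population whenever $k<n$. Since $\Real$ contains $\{1,\dots,n\}$ for every $n$, the last claim follows.
\end{proof}

\begin{lemma}\label{lem:embed}
Consider a population whose confounder is uniform on $N$ values $\tau$, with conditional outcome laws $\mu_d^\tau$, and let $\pi^\circ$ belong to its set $\Pi_k$. In a second population, suppose that there are weights $\omega_\tau(W)\ge0$ with $\E\omega_\tau=\delta/N>0$ and
\[
\rho_d(W)\equiv\mu_d(\cdot\mid W)-\sum_\tau\omega_\tau(W)\mu_d^\tau\ge0,\qquad d=0,1 .
\]
If $\gamma_W$ is a measurable coupling of $\rho_1(W)$ and $\rho_0(W)$, then $\delta\pi^\circ+\E\gamma_W$ belongs to the set $\Pi_k$ of the second population.
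\end{lemma}

\begin{proof}
Let $S$ be a $k$-option type in the second population, and let $\sigma_j=\BP(S=j\mid W)$. Define a type in the first population by $\BP(S^\circ=j\mid\tau)=N\E[\omega_\tau\sigma_j]/\delta$. Write $\pi^\circ=\sum_j\pi_j^\circ$ as in the definition of $\Pi(S^\circ)$. The marginals of $\delta\pi_j^\circ+\E[\sigma_j\gamma_W]$ are
\[
\sum_\tau\E[\omega_\tau\sigma_j]\mu_d^\tau+\E[\sigma_j\rho_d(W)]=\BP(Y_d\in\cdot\,,S=j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
(i) If $k\ge\kappa(\psi)$, the intervals agree by definition. Let $k<\kappa(\psi)$. By Lemma~\ref{lem:test}(i), after negating $\psi$ if necessary, the test population has a gap in the lower bound. Normalize so that $0\le\psi\le1$. Let $V(\mu)$ be the minimum of $\int\psi$ over couplings of $\mu=(\mu_1,\mu_0)$. Let $\theta^\circ$ be the average of $V(\mu^\tau)$ over the $N$ optimal sets $\tau$. Take $\pi^\circ$ in the test population's $\Pi_k$ with $\int\psi\,d\pi^\circ=\theta^\circ-g$ and $g>0$.

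Fix $0<\varepsilon<g/3$. By full support, the event $E_\tau=\{\mu_d(\cdot\mid W)\ge(1-\varepsilon)\mu_d^\tau,\ d=0,1\}$ has positive probability. On it, each conditional law is within $\varepsilon$ of $\mu_d^\tau$ in total variation, so $V(\mu(\cdot\mid W))\ge V(\mu^\tau)-2\varepsilon$. Let $\lambda_\tau=\eta\I_{E_\tau}/(N\BP(E_\tau))$, with $\eta>0$ so small that $\sum_\tau\lambda_\tau\le1$.

Apply Lemma~\ref{lem:embed} with $\omega_\tau=(1-\varepsilon)\lambda_\tau$. Each remainder is $(1-\sum_\tau\lambda_\tau)\mu_d(\cdot\mid W)$ plus a measure of mass $\varepsilon\sum_\tau\lambda_\tau$. Couple the first parts optimally and the second parts independently. Then
\[
\theta_k^L\le\eta(\theta^\circ-g)+\big[\theta_W^L-\eta(\theta^\circ-2\varepsilon)\big]+\eta\varepsilon<\theta_W^L .
\]

(ii) For distribution functions $F_1$ and $F_0$, the least possible value of $\BP(Y_1>Y_0)$ is $c=\sup(F_0-F_1)$ (Makarov, 1982). It is attained, measurably in $(F_1,F_0)$, by $Y_0=F_0^{-1}(U)$ and $Y_1=F_1^{-1}((U-c)\bmod 1)$ with $U$ uniform. In particular $\theta_W^L=\E[\sup G_W]$.

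Let $n=k+1$. Choose disjoint nondegenerate compact intervals in the order
\[
I_1<J_1<H_1<I_2<J_2<H_2<\dots<I_n<J_n<H_n
\]
with $\BP(T\in H_t)>0$ for each $t$. By the proof of Proposition~\ref{prop:ordinal}, the test population on $\{1,\dots,n\}^2$ has some $\pi^\circ\in\Pi_k$ with value $\theta^\circ-g$, where $g>0$. Replace $Y_1=a$ by a uniform draw from $I_a$, and $Y_0=b$ by an independent uniform draw from $J_b$, both in this population and in $\pi^\circ$. This preserves the event $\{Y_1>Y_0\}$ and membership in $\Pi_k$.

For each optimal set $\tau$, let $t(\tau)$ be a threshold that attains its lower bound $V_\tau$ in \eqref{eq:makarov}. Let $G_\tau$ be the difference $F_0-F_1$ for its new conditional laws. Then $|G_\tau|\le1$, and $G_\tau=V_\tau$ on a neighborhood of $H_{t(\tau)}$.

Consider a value of $W$ with $T\in H_t$, and weights $\omega_\tau$ that vanish unless $t(\tau)=t$. If the weights are small enough, the remainders $\rho_d(W)$ are nonnegative, because the densities are positive and continuous. Moreover, $G_W-\sum_\tau\omega_\tau G_\tau$ is then still maximized at $T$. Indeed, the sum is constant near $T$, and away from $T$ the function $G_W$ stays a fixed distance below its maximum, since it is continuous and vanishes at $\pm\infty$.

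By countable additivity, for each $t$ one positive bound on the weights works on an event of positive probability. So for small $\delta>0$ we can choose such weights with $\E\omega_\tau=\delta/N$ for every $\tau$, setting them to zero elsewhere. Couple the remainders by the rescaled quantile coupling above. Lemma~\ref{lem:embed} gives
\[
\theta_k^L\le\delta(\theta^\circ-g)+\E\Big[\sup G_W-\sum_\tau\omega_\tau V_\tau\Big]=\theta_W^L-\delta g .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Let $A_d=\{Y_d\ge T_d\}$. A win in arm $L$ implies $A_1\cup A_0^c$, which has probability $\BP(A_0^c)+\BP(A_1\cap A_0)$. A win in arm $U$ implies $A_1\cup A_0$, which has probability $\BP(A_1)+\BP(A_0)-\BP(A_1\cap A_0)$. This proves both inequalities.

Let $p_d=\BP(A_d\mid W,T_1,T_0)$. Under optimal choice, $w_L=\E\max\{p_1,1-p_0\}$ and $w_U=\E\max\{p_1,p_0\}$. The bounds on $\BP(A_1\cap A_0)$ become $\E(p_1+p_0-1)^+$ and $\E\min\{p_1,p_0\}$. These are the conditional Fr\'echet bounds, so they hold for every law in $\Pi_W$. The countermonotone and comonotone couplings given $W$ attain them for all targets at once.
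\end{proof}

\end{document}
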